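# Variable Sparsity Kernel Learning at the Optimal Cost per Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much computation each candidate kernel adds to the Variable Sparsity Kernel Learning (VSKL) problem of Aflalo et al. (2011). For $m$ examples, $n_{\rm tot}$ kernels and accuracy $\varepsilon$, their algorithm takes time $\tilde O(m^2n_{\rm tot}/\varepsilon^2)$. For bounded kernels and the averaged objective, we give a randomized algorithm with running time $\tilde O(n_{\rm tot}B+\min\{m,\varepsilon^{-2}\}^2/\varepsilon^3)$. Here $B$ is an explicit function of $m$, $\varepsilon$ and the norm across groups. For ordinary multiple kernel learning, the cost per kernel falls from $m^2/\varepsilon^2$ to $\min\{\sqrt m/\varepsilon,\,1/\varepsilon^2\}$. We also prove that every randomized algorithm needs $\tilde\Omega(n_{\rm tot}\min\{B,m^2\})$ kernel evaluations. Thus, when kernels are numerous, the algorithm is optimal up to logarithms for every mixed norm, sample size and accuracy that permits time sublinear in the input. Neither strictly positive definite kernels nor an SVM solver is required.

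**Keywords:** multiple kernel learning, mixed norms, sublinear time, kernel thinning, lower bounds

## 1. Introduction

This paper concerns the complexity of Multiple Kernel Learning (MKL) (Lanckriet et al., 2004) with many candidate kernels divided into $n$ groups. The VSKL formulation of Aflalo et al. (2011) uses an $l_1$ norm inside each group and an $l_{2q}$ norm, $1\le q\le\infty$, across groups. Ordinary MKL is the case $n=1$, in which we set $q=1$.

Aflalo et al. show that their algorithm `mirrorVSKL` finds $\varepsilon$-optimal kernel weights in time $O(m^2n_{\rm tot}\log n_{\max}/\varepsilon^2)$, where $n_{\max}$ is the largest group size. This bound treats $n$ and the regularization parameter $C$ as constants, as we do. It also assumes strictly positive definite kernels, exact subgradients, an $O(m^2)$-time SVM solver and a bounded number of inner iterations.

Other methods improve parts of this bound.

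- Saddle-point methods reach a $1/\varepsilon$ rate (Nemirovski, 2004; Hamedani and Aybat, 2021; see also Aybat and Wang, 2026), and interior point methods depend logarithmically on $\varepsilon$. Both read every Gram matrix, so they spend at least $m^2$ operations per kernel.
- Stochastic and multiplicative-weights methods for MKL (Martins et al., 2010; Orabona and Luo, 2011; Moeller et al., 2014) read rows of every Gram matrix at each step. With $\varepsilon^{-2}$ steps, this costs about $\min\{m,\varepsilon^{-2}\}/\varepsilon^2$ per kernel.
- Afkanpour et al. (2013) avoid visiting all kernels, but need a family with algebraic structure.

For matrix games, which correspond to explicitly given rank-one kernels, costs of $\varepsilon^{-2}$ and $m+\sqrt m/\varepsilon$ per row are known (Clarkson et al., 2012; Carmon et al., 2019).

We determine the cost per kernel for arbitrary bounded kernels. Put $p=2q/(2q-1)\in[1,2]$ and $\bar m=\min\{m,\varepsilon^{-2}\}$, and define

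$$
B=\max\{B_1,B_2\},\qquad B_1=\frac{\bar m^{\,1-1/p}}{\varepsilon^{2/p}},\qquad 
B_2=\min\Big\{\varepsilon^{-\frac{8}{3p}},\ \Big(\frac{m^{2-p}}{\varepsilon}\Big)^{\frac4{5-p}}\Big\}. \tag{1}
$$

Theorem 3.5 solves VSKL in time $\tilde O(n_{\rm tot}B+\bar m^2/\varepsilon^3)$. Theorem 4.1 shows that $\tilde\Omega(n_{\rm tot}\min\{B,m^2\})$ kernel evaluations are necessary. One has $B\le m^2$ exactly when $m\ge\varepsilon^{-2/(p+1)}$. In that range, (1) includes the following cases.

| Case | Optimal cost per kernel, up to logarithms |
|---|---|
| $q=1$, including ordinary MKL | $\min\{\sqrt m/\varepsilon,\ \varepsilon^{-2}\}$ |
| $q=\infty$ | $\min\{m/\varepsilon,\ \varepsilon^{-8/3}\}$ |
| $m\ge\varepsilon^{-2}$ and $q\le2$ | $\varepsilon^{-2}$ |
| $m\ge\varepsilon^{-2}$ and $q\ge2$ | $\varepsilon^{-8/3+4/(3q)}$ |

The gain is for large kernel families: the total time matches the lower bound once $n_{\rm tot}\ge\bar m^2/(\varepsilon^3B)$. We do not claim that the additive term is optimal.

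The design follows Carmon et al. (2021, 2024), who minimize a soft maximum in small regions, maintain rough values of its terms, and correct them by rejection sampling. Our outer iteration is a contracting-point method (Doikov and Nesterov, 2023). To maintain RKHS norms we use the self-balancing walk of Alweiss et al. (2021), as developed for kernel thinning by Dwivedi and Mackey (2024), Shetty et al. (2022) and Carrell et al. (2025). Domingo-Enrich et al. (2023) already estimate RKHS norms from thinned samples. Our first lower bound uses hidden blocks, as in Cesa-Bianchi et al. (2015). The contribution here is a combination of three norm estimators that attains (1) along a whole optimization path, together with matching lower bounds.

Section 2 fixes the formulation. Section 3 develops the algorithm, Section 4 proves the lower bound, and Section 5 concludes.

## 2. The VSKL Formulation

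The data are $(\mathbf x_i,y_i)$, $i\le m$, with $y_i=\pm1$. Kernel $k$ of group $j$ is positive semidefinite, has feature map $\phi_{jk}$, and satisfies $K_{jk}(\mathbf x_i,\mathbf x_i)\le1$. The problem is to minimize

$$
P(w)=\frac{\|w\|^2}{2C}+\min_b\frac1m\sum_i\Big(1-y_i\Big(\sum_{j,k}\langle w_{jk},\phi_{jk}(\mathbf x_i)\rangle-b\Big)\Big)_+,
$$

where $\|w\|$ is the $l_{2q}$ norm of the vector $(\sum_k\|w_{jk}\|)_j$. Denote the minimum by $P^*\le1$.

Aflalo et al. use Gram matrices of unit trace. For kernels with constant diagonal, such as the Gaussian kernels in their experiments, their objective is $Cm$ times ours. More generally, a bound $c/m$ on their diagonal entries only replaces $C$ by $cC$ in $P$.

Kernel evaluations, real arithmetic, elementary functions and uniform random numbers have unit cost. Constants may depend on $n$ and $C$, but not on $q$. The notation $\tilde O$ hides logarithmic factors.

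### 2.1 The Dual

Write $\psi_{jk,i}=y_i\phi_{jk}(\mathbf x_i)$. For $a\in\mathbb R^m$ set

$$
\bar a=\frac1m\sum_ia_i,\qquad |a|^2=\frac1m\sum_ia_i^2,\qquad \theta_{jk}(a)=\frac1m\sum_ia_i\psi_{jk,i}.
$$

Then $\|\theta_{jk}(a)\|\le|a|$. Gradients and projections in $\mathbb R^m$ refer to the norm $|\cdot|$. In this norm, the set $\mathcal S=\{\alpha\in[0,1]^m:y^\top\alpha=0\}$ has diameter at most one.

Kernel weights $\lambda$ range over a product of simplices, one per group. After eliminating the group weights by Proposition 3.3 of Aflalo et al. and normalizing, their objective is

$$
G(\lambda)=\max_{\alpha\in\mathcal S}\Big\{\bar\alpha-\frac C2\Big(\sum_j\Big(\sum_k\lambda_{jk}\|\theta_{jk}(\alpha)\|^2\Big)^{p/2}\Big)^{2/p}\Big\}.
$$

A *selection* $\kappa=(\kappa_1,\dots,\kappa_n)$ chooses one kernel from each group. Define

$$
H_\kappa(\alpha)=\frac C2\nu^2,\quad \nu=\Big(\sum_j\|\theta_{j\kappa_j}(\alpha)\|^p\Big)^{1/p},\qquad 
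f_w(\alpha)=\langle w,\theta(\alpha)\rangle-\bar\alpha-\frac{\|w\|^2}{2C}.
$$

The exponents $p$ and $2q$ are conjugate. Hence the maximum of $f_w(\alpha)$ over $w$ supported on $\kappa$ is $H_\kappa(\alpha)-\bar\alpha$. It is attained by the vector $w(\kappa,\alpha)$ with blocks $C\nu^{2-p}\|\theta_{j\kappa_j}\|^{p-2}\theta_{j\kappa_j}$, read as zero when $\theta_{j\kappa_j}=0$. This vector has norm $C\nu\le Cn$.

**Lemma 2.1** *We have $P(w)=-\min_{\mathcal S}f_w$ and*

$$P^*=\max_{\alpha\in\mathcal S}\{\bar\alpha-\max_\kappa H_\kappa(\alpha)\}=\min_\lambda G(\lambda).$$

*If $\lambda_{jk}\propto\|w_{jk}\|$ in each group on which $w$ is nonzero, then $G(\lambda)\le P(w)$.*

**Proof** The first identity is linear programming duality. Exchanging the minimum over $w$ with the maximum over $\alpha$ gives the second. An average is at most a maximum, so $G(\lambda)\ge P^*$ for every $\lambda$. For the stated $\lambda$,

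$$
\langle w,\theta\rangle\le\sum_j\Big(\sum_k\|w_{jk}\|\Big)\Big(\sum_k\lambda_{jk}\|\theta_{jk}\|^2\Big)^{1/2}.
$$

The inequalities of Hölder and Young now give $G(\lambda)\le P(w)$. In particular $\min G=P^*$. ■

## 3. Algorithm for the Dual Problem

Assume $\varepsilon\le1/4$ and put

$$
\tau=\frac{\varepsilon}{1+n\log n_{\max}},\qquad \eta=\frac{\tau}{1+4Cn^2},\qquad M=\lceil\varepsilon^{-2}\rceil .
$$

Let $T$ be the least power of two with $\eta T\ge\log(1/\varepsilon)$. Then $T=\tilde O(1/\varepsilon)$ and $\eta T=\tilde O(1)$.

### 3.1 Minimizing along a Short Path

Suppose for now that an oracle samples selections from the distribution $\pi_a(\kappa)\propto e^{H_\kappa(a)/\tau}$.

**Algorithm 1.** Set $\alpha_0=0$. For $t=1,\dots,T$:

1. Set $\beta_1=0$.
2. For $l=1,\dots,M$, put $a_l=(1-\eta)\alpha_{t-1}+\eta\beta_l$, draw $\kappa\sim\pi_{a_l}$ and set $w_l=w(\kappa,a_l)$. Let $\beta_{l+1}$ be the projection of $\beta_l-\varepsilon\nabla f_{w_l}$ onto $\mathcal S$.
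3. Let $\alpha_t$ and $\bar w_t$ be the averages of the $a_l$ and of the $w_l$.

Return the $\bar w_t$ with the least value of $P$.

**Proposition 3.1** *In stage $t$, all the points $a_l$, and hence $\alpha_t$, are within $\eta$ of $\alpha_{t-1}$. The output $w$ satisfies $\mathbb EP(w)\le P^*+O(\varepsilon)$.*

**Proof** The first claim follows from the diameter of $\mathcal S$. The function

$$F(\alpha)=-\bar\alpha+\tau\log\sum_\kappa e^{H_\kappa(\alpha)/\tau}$$

is convex, with $F\ge-P^*$ on $\mathcal S$ and $F(0)\le\varepsilon$. Let $h_l\le\varepsilon$ be $\tau$ times the entropy of $\pi_{a_l}$, and let $\mathbb E_l$ average over the $l$th draw. The Gibbs variational principle gives $F(\alpha)\ge\mathbb E_lf_{w_l}(\alpha)+h_l$, with equality at $a_l$. The right side is affine, so

$$
F(a_l)\le(1-\eta)F(\alpha_{t-1})+\eta\big(\mathbb E_lf_{w_l}(\beta_l)+\varepsilon\big).
$$

The gradients $\nabla f_{w_l}$ have norm $O(1)$. The regret bound for projected gradient descent (Zinkevich, 2003) therefore gives

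$$
\frac1M\sum_lf_{w_l}(\beta_l)\le\min_{\mathcal S}\frac1M\sum_lf_{w_l}+\frac1{2\varepsilon M}+O(\varepsilon)\le-P(\bar w_t)+O(\varepsilon).
$$

The last step uses concavity of $f_w$ in $w$ and Lemma 2.1. Put $D_t=\mathbb EF(\alpha_t)+P^*\ge0$ and $e=\mathbb EP(w)-P^*$. By convexity of $F$,

$$D_t\le(1-\eta)D_{t-1}+\eta\,(O(\varepsilon)-e).$$

Since $D_0\le2$, $D_T\ge0$ and $(1-\eta)^T\le\varepsilon$, we get $e=O(\varepsilon)$. ■

### 3.2 Estimating Inner Products

Fix a kernel and omit its indices. "With high probability" means that the failure probability can be made any fixed inverse power of $mn_{\rm tot}/\varepsilon$. All sizes below are polynomial in this quantity.

We use Theorem 3.5 of Pinelis (1994). If $d_l$ are martingale differences in a Hilbert space and $\|d_l\|\le b_l$ for constants $b_l$, then

$$
\Pr\Big(\Big\|\sum d_l\Big\|\ge x\Big)\le2\exp\Big(-x^2\Big/\,2\sum b_l^2\Big). \tag{2}
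$$

Each coefficient vector below is preprocessed once, in time $O(m)$, so that indices can be sampled in proportion to its absolute entries. All kernels share this work. The next lemma is a form of known thinning guarantees, proved here for completeness.

**Lemma 3.2** *Given $a$ and a power of two $s$, one can draw in time $\tilde O(s^2)$ a linear combination $\tilde\theta$ of $s$ of the $\psi_i$ with the following property. For each fixed $u$, with high probability,*

$$
|\langle\tilde\theta-\theta(a),u\rangle|\le\tilde O(|a|\,\|u\|/s),\qquad\|\tilde\theta-\theta(a)\|\le\tilde O(|a|/\sqrt s).
$$

**Proof** By scaling, assume $\frac1m\sum|a_i|=1\le|a|$. Let $c$ be a large multiple of $\log(mn_{\rm tot}/\varepsilon)$. Draw $s^2$ independent vectors $\operatorname{sign}(a_i)\psi_i$ with probabilities $|a_i|/m$. By (2), their mean is within $O(\sqrt c/s)$ of $\theta(a)$.

Now halve the list $\log_2s$ times. In round $h=0,1,\dots$, pair its $s^2/2^h$ vectors and let $v_l$ be half the difference of pair $l$. Keeping one vector from each pair changes the mean by $2^{h+1}s^{-2}\sum\sigma_lv_l$, where the signs $\sigma_l$ record the choices.

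Divide the pairs into at most $s^2/4^h$ blocks of length at most $2^h$. Within a block put $S_l=\sum_{i\le l}\sigma_iv_i$. Choose $\sigma_l$ with conditional mean $-\langle S_{l-1},v_l\rangle/c$, clipped to $[-1,1]$. A round costs $O(s^2)$.

Let $\xi_l$ be $\sigma_l$ minus its conditional mean, and let $A_l=I-v_lv_l^\top/c$. Until clipping first occurs, $S_l$ equals

$$S'_l=\sum_{i\le l}\xi_iA_l\cdots A_{i+1}v_i.$$

Since $\|A_iu\|^2\le\|u\|^2-\langle v_i,u\rangle^2/c$, telescoping gives

$$\sum_{i\le l}\langle A_l\cdots A_{i+1}v_i,u\rangle^2\le c\|u\|^2.$$

By (2), $|\langle S'_{l-1},v_l\rangle|>c$ has probability at most $2e^{-c/8}$. So with high probability there is no clipping.

Apply (2) to the sum of the final $S'_l$ over all blocks, first in direction $u$ and then in norm. The mean changes by $O(c\|u\|/s)$ in direction $u$ and by $O(\sqrt{c/s})$ in norm. Summing over the rounds proves the lemma. ■

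We call $\tilde\theta$ a *coreset of size $s$*. Sizes are rounded up to powers of two.

**Lemma 3.3** *For $b\ge1$, one can estimate $\langle\theta(a),\theta(a')\rangle$ in time $\tilde O(b)$ with error $\tilde O(|a||a'|\sqrt m/b)$, with high probability.*

**Proof** Assume $|a|=|a'|=1$ and write $u=\theta(a)$, $v=\theta(a')$. If $b\ge m^2$, compute exactly. Otherwise draw independent coresets $\tilde u,\tilde v$ of size $\sqrt b$ and $u_0,v_0$ of size $b/m$. When $b\le m$, take $u_0=v_0=0$ instead. The estimate

$$
\langle u_0,v\rangle+\langle u,v_0\rangle-\langle u_0,v_0\rangle+\langle\tilde u-u_0,\tilde v-v_0\rangle
$$

costs $\tilde O(b)$. Its error is $\langle\tilde u-u,\tilde v-v_0\rangle+\langle u-u_0,\tilde v-v\rangle$. Both $\|\tilde v-v_0\|$ and $\|u-u_0\|$ are $\tilde O(\sqrt{m/b})$. By independence and Lemma 3.2, each error term is $\tilde O(\sqrt m/b)$. ■

### 3.3 Computing the Sampling Oracle

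The next proposition maintains a norm along the entire path.

**Proposition 3.4** *Suppose $m=\tilde O(\varepsilon^{-2})$. Let $\alpha_0=0,\alpha_1,\dots,\alpha_T\in\mathcal S$ be a fixed sequence with steps at most $\eta$, revealed one point at a time. In total time $\tilde O(B)$ one can report, after each point, an estimate of $\|\theta(\alpha_t)\|^p$. With high probability all the estimates have error at most $\eta$.*

**Proof** Write $x_t=\|\theta(\alpha_t)\|$ and fix a budget $b\ge\max\{m,T\}$. Let $g(t)$ be the largest power of two dividing $t$, and put $\Delta_t=\alpha_t-\alpha_{t-g(t)}$. Then $|\Delta_t|\le\eta g(t)$ and $\sum_tg(t)=\tilde O(T)$. Following $t\mapsto t-g(t)$ expresses $\alpha_t$ as a sum of $O(\log T)$ increments. We maintain three estimates.

*First estimate.* We have

$$x_t^2-x_{t-g(t)}^2=\langle\theta(\Delta_t),\theta(\alpha_t+\alpha_{t-g(t)})\rangle.$$

Estimate this by Lemma 3.3 with budget $bg(t)/T$. The error is $\tilde O(\eta T\sqrt m/b)$, and the total cost is $\tilde O(b)$. Summing over increments gives $Z_1$ with

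$$|Z_1-x_t^2|\le\tilde O(\sqrt m/b). \tag{3}$$

*Moving coresets.* Fix a power of two $s$. Give $\Delta_t$ a coreset of size $sg(t)/T$ if this is at least one, and omit it otherwise. Let $\tilde\theta_t$ be the sum of the coresets of the increments forming $\alpha_t$. The omitted increments have total norm at most $\eta T/s$. By Lemma 3.2, the error $\tilde\theta_t-\theta(\alpha_t)$ is $\tilde O(1/s)$ in any fixed unit direction and $\tilde O(1/\sqrt s)$ in norm.

The sum $\tilde\theta_t$ has $O(s)$ terms. It is updated only when $sg(t)\ge T$, hence at most $s$ times. There are $\tilde O(s)$ insertions and deletions altogether, and constructing all the coresets costs $\tilde O(s^2)$.

*Second estimate.* Maintain the inner product $Z_2$ of two independent moving coresets with $s\approx\sqrt b$. Each insertion or deletion costs $O(s)$, so the total cost is $\tilde O(b)$. Expanding the product gives

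$$|Z_2-x_t^2|\le\tilde O(x_tb^{-1/2}+b^{-3/4}). \tag{4}$$

*Third estimate.* Take $s\approx b/m$ and maintain all $m$ numbers $\langle\tilde\theta_t,\psi_i\rangle$. At each update time compute $\langle\tilde\theta_t,\theta(\alpha_t)\rangle=x_t^2\pm\tilde O(x_t/s)$, and let $Z_3$ be the square root of its positive part. Between updates, $x_t$ moves by at most $\eta T/s$. Thus

$$|Z_3-x_t|\le\tilde O(m/b). \tag{5}$$

We use this estimate only when $b\le m^2$, in which case its cost is $\tilde O(sm+s^2)=\tilde O(b)$.

*Combining the estimates.* Report $\hat x^p$, where $\hat x\in[0,1]$ is any number satisfying the available bounds (3)–(5) in place of $x_t$. Put $X=\max\{\hat x,x_t\}$. The error $|\hat x^p-x_t^p|$ is at most each of $X^p$, $X^{p-2}|\hat x^2-x_t^2|$ and $2X^{p-1}|\hat x-x_t|$. For $b\le m^2$, it is therefore at most $\tilde O(1)$ times

$$
\min\Big\{\frac{X^{p-1}}{\sqrt b},\frac{X^{p-2}\sqrt m}{b}\Big\}+\min\Big\{\frac{X^{p-1}m}{b},\frac{X^{p-2}}{b^{3/4}},X^p\Big\}.
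$$

In each minimum, take the geometric mean of the first two terms with weights $2-p$ and $p-1$. Also use $\min\{X^{p-2}b^{-3/4},X^p\}\le b^{-3p/8}$. The resulting bound is

$$
m^{(p-1)/2}b^{-p/2}+\min\{m^{2-p}b^{-(5-p)/4},\ b^{-3p/8}\}. \tag{6}
$$

By (1), this is $\tilde O(\varepsilon)$ at $b=B$. It decreases at least as fast as $b^{-3/8}$. So $b$ equal to $B$ times a sufficient logarithmic factor gives error at most $\eta$, provided this $b$ is at most $m^2$. The condition $b\ge\max\{m,T\}$ holds because $B_1\ge\max\{\bar m,1/\varepsilon\}$.

*The remaining case $m^2=\tilde O(B)$.* We can now read the Gram matrix $Q$ in full. We replace the third estimate by one that has error $\tilde O(1/s)$ and cost $\tilde O(sm)$ for $s\ge m$. It suffices to construct the coresets more cheaply. Keep Lemma 3.2 for sizes $s'\le m$, where it costs $\tilde O(s'm)$. For $s'>m$, use the exact vector, which has $m\le s'$ terms. Then (5), and with it (6), holds for $b>m^2$ as well, at cost $\tilde O(b)$. ■

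Apply the proposition to every kernel. At the start of stage $t$, round the estimates at $\alpha_{t-1}$ down to multiples $v_{jk}$ of $\eta$, and put

$$\hat H_\kappa=\frac C2\Big(\sum_jv_{j\kappa_j}\Big)^{2/p}.$$

If the estimates are valid and $a\in\mathcal S$ is within $\eta$ of $\alpha_{t-1}$, then $|v_{jk}-\|\theta_{jk}(a)\|^p|\le4\eta$. Hence $|H_\kappa(a)-\hat H_\kappa|\le4Cn^2\eta\le\tau$.

The sum $\sum_jv_{j\kappa_j}$ takes $O(1/\eta)$ values. Bucket the kernels by $v_{jk}$ and count the selections with each partial sum by dynamic programming. This takes time $O(n_{\rm tot}+\eta^{-2})$. Backtracking through the cumulative counts then draws $\kappa$ with probability proportional to $e^{\hat H_\kappa/\tau}$ in time $\tilde O(1)$.

**Algorithm 2.** Draw $\kappa$ in this way and compute $H_\kappa(a)$ exactly, in time $O(m^2)$. Accept with probability $\exp((H_\kappa(a)-\hat H_\kappa)/\tau-1)$, and otherwise repeat.

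With valid estimates, the acceptance probability lies in $[e^{-2},1]$ and the accepted selection has law exactly $\pi_a$.

### 3.4 The `trackVSKL` Procedure

If $m$ exceeds $m'=\lceil\varepsilon^{-2}\log(2n_{\rm tot})\rceil$, first replace the data by $m'$ independent uniform draws from them. Run Algorithm 1, with Algorithm 2 as its oracle. Return $w$ and the weights $\lambda$ of Lemma 2.1.

**Theorem 3.5** *For every $q\in[1,\infty]$, `trackVSKL`, run with $\varepsilon$ reduced by a constant factor, takes time*

$$\tilde O\big(n_{\rm tot}B+\bar m^2/\varepsilon^3\big).$$

*With probability at least $9/10$ its output satisfies $G(\lambda)\le P(w)\le\min G+\varepsilon$.*

**Proof** First suppose $m\le m'$. Consider an ideal run with an exact oracle, in which the estimators observe the path but do not affect it. The path is then independent of their randomness. By Proposition 3.4 and a union bound, all estimates are valid with high probability.

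In the actual run, while the estimates are valid, each accepted selection has law $\pi_a$ conditional on the entire past, including the estimators' randomness. The two runs can therefore be coupled to agree until an estimate first fails. Proposition 3.1 and Markov's inequality give error $O(\varepsilon)$ with probability at least $0.95$.

Limit each call of Algorithm 2 to logarithmically many trials, which adds a negligible failure probability. The costs are then as follows.

- The estimators cost $\tilde O(n_{\rm tot}B+Tm)$.
- The sampling tables cost $O(T(n_{\rm tot}+\eta^{-2}))$.
- Each of the $TM$ inner steps costs $\tilde O(m^2)$, including the projection.
- Each $\bar w_t$ has $O(M)$ nonzero blocks, so its block norms and $P(\bar w_t)$ cost $\tilde O(Mm^2)$.

These sum to the stated bound.

Now suppose $m>m'$. The output and the minimizer of $P$ both have norm $O(1)$. For such $w$, the bias can be restricted to $|b|=O(1)$ without increasing the loss. By symmetrization and contraction (Bartlett and Mendelson, 2002), the expected largest difference between the sampled and full objectives on this set is

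$$
O\Big(m'^{-1/2}+\mathbb E\max_{j,k}\Big\|\frac1{m'}\sum_{l\le m'}\sigma_l\phi_{jk}(\mathbf x_{i_l})\Big\|\Big),
$$

where the $\sigma_l$ are independent uniform signs. This is $O(\varepsilon)$ by (2). Markov's inequality and Lemma 2.1 finish the proof. ■

## 4. Lower Bounds

This section shows that no algorithm has a substantially smaller cost per kernel.

**Theorem 4.1** *Fix $C$ and $n$, with $q=1$ if $n=1$ and $q\in[1,\infty]$ otherwise. Let $\varepsilon$ be sufficiently small, $m$ even and $n_{\rm tot}\ge n+20$. Suppose a randomized algorithm finds $\lambda$ with $G(\lambda)\le\min G+\varepsilon$ with probability at least $2/3$, on every instance whose kernels have unit diagonal. Then in the worst case it evaluates*

$$\Omega\big(n_{\rm tot}\min\{B,m^2\}/\log^{O(1)}(1/\varepsilon)\big)$$

*kernel entries.*

### 4.1 Reduction to Testing One Kernel

For $0<\delta\le X$, an *$(X,\delta,R)$-pair of size $m_0$* consists of two distributions $\mathcal D_0,\mathcal D_1$ on symmetric $m_0\times m_0$ matrices with these properties.

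1. With probability at least $0.99$, a matrix $Q\sim\mathcal D_h$ is positive semidefinite, has diagonal at most one, and satisfies $|\mathbf 1^\top Q\mathbf 1/m_0^2-X-h\delta|\le\delta/4$.
2. For every deterministic adaptive algorithm reading at most $R$ entries, the two transcript distributions are within $0.1$ in total variation.

**Lemma 4.2** *There is a constant $c_0$ such that any pair with $m_0\le m/2$ and $\delta X^{p/2-1}\ge c_0\varepsilon$ gives a lower bound of $\Omega(n_{\rm tot}R)$ evaluations.*

**Proof** Condition both distributions on the event in property 1. The distance in property 2 becomes at most $0.12$. Put $a=\min\{1,1/(4C)\}$ and take balanced labels, so that $\mathbf 1\in\mathcal S$.

Turn $Q$ into a kernel as follows. Represent it by vectors, multiply them by $a$, repeat each $\lfloor m/(2m_0)\rfloor$ times, and pad with zeros to obtain $m/2$ vectors. Replace each vector $\psi$ by the two vectors $\psi\pm\sqrt{1-\|\psi\|^2}\,e$, using a new orthogonal unit vector $e$ each time. Use the results as the $\psi_i$.

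This kernel has unit diagonal, and each of its entries is determined by at most one entry of $Q$. Moreover $\|\theta(\mathbf 1)\|^2=\chi\,\mathbf 1^\top Q\mathbf 1/m_0^2$ for a fixed $\chi\in[a^2/4,a^2]$.

Let group 1 contain $N=n_{\rm tot}-n+1$ independent kernels of this kind, and write $x_k=\|\theta_{1k}(\mathbf 1)\|$. Each other group has one fixed kernel, with $\|\theta(\mathbf 1)\|=a$ in group 2 and $\theta(\mathbf 1)=0$ in later groups.

Suppose kernel $k$ comes from $\mathcal D_1$ and the rest from $\mathcal D_0$. If $\kappa$ selects it, all margins of $w(\kappa,\mathbf 1)$ are at most $4Ca\le1$. Evaluating $P$ at this vector, and the maximand of $G$ at $\alpha=\mathbf 1$, gives

$$
G(\lambda)-P^*\ge\frac C2\Big[(a^p+x_k^p)^{2/p}-\Big(a^p+\Big(\sum_l\lambda_{1l}x_l^2\Big)^{p/2}\Big)^{2/p}\Big].
$$

When $n=1$ we have $p=2$, so the terms $a^p$ cancel and the same bound holds. If $\lambda_{1k}\le1/2$, then $x_k^2-\sum_l\lambda_{1l}x_l^2\ge\chi\delta/4$. Also $x_k^2\le3\chi X$. The gap is therefore $\Omega(\delta X^{p/2-1})$, which exceeds $\varepsilon$ for large $c_0$.

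Now run an algorithm making at most $NR/20$ evaluations with all $N$ kernels drawn from $\mathcal D_0$. By averaging, there is a $k$ such that, with probability at least $0.9$, it reads at most $R$ entries of kernel $k$ and returns $\lambda_{1k}\le1/2$. When kernel $k$ is drawn from $\mathcal D_1$ instead, this event has probability at least $0.78$. On that event the algorithm fails. ■

### 4.2 Two Families of Hard Kernels

**Lemma 4.3** *For large $m_0$ and integers $1\le d\le m_0$, there is a pair with $X=\Theta(1/d)$, $\delta=\Theta(1/(d\sqrt{m_0}))$ and $R=\Omega(m_0d)$.*

**Proof** Give each index $a$ an independent uniform color $c_a\in\{1,\dots,d\}$. Give it also an independent sign $\sigma_a$ with mean $\mu_h=1/2+hc/\sqrt{m_0}$, where $c$ is a large constant. Put $Q_{ab}=\sigma_a\sigma_b\mathbf 1[c_a=c_b]$. Then

$$
\frac{\mathbf 1^\top Q\mathbf 1}{m_0^2}=\frac1{m_0}+\frac{\bar\sigma^2-1/m_0}{d}+\frac1{m_0^2}\sum_{a\ne b}\sigma_a\sigma_b\Big(\mathbf 1[c_a=c_b]-\frac1d\Big).
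$$

The mean is $1/m_0+(1-1/m_0)\mu_h^2/d$. The indicators of distinct unordered pairs are pairwise independent, so the standard deviation is $O(1/(d\sqrt{m_0}))$. Chebyshev's inequality gives property 1 for large $c$.

For property 2, reveal $\sigma_a$ when $a$ first occurs in a nonzero off-diagonal answer. At most $4R/d$ indices occur in $d/2$ or more queries. Consider an unrevealed index with fewer than $d/2$ earlier queries. Given the transcript and all other colors, its color is uniform on more than $d/2$ values. Its next query therefore reveals it with probability at most $2/d$. So the expected number of revealed signs is at most $8R/d$.

Given the past, only a newly revealed sign has different laws under the two hypotheses. By the chain rule, the Kullback–Leibler divergence is $O(c^2R/(dm_0))$. Pinsker's inequality completes the proof. ■

**Lemma 4.4** *For large $m_0$ and integers $m_0^{4/5}/2\le r\le10^{-7}m_0$, there is a pair with*

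$$X=\Theta\Big(\frac{r}{m_0^2\log m_0}\Big),\qquad\delta=\Theta\Big(\frac{r^{-3/2}}{\log^2m_0}\Big),\qquad R=\frac{r^2}{18}.$$

**Proof** See Appendix A. ■

**Proof of Theorem 4.1** The $1\times1$ matrices $1/2$ and $1$ form a pair with $R=1/2$. This gives $\Omega(n_{\rm tot})$, which covers the cases below in which $m_0$ is bounded. Let $c$ be a large constant.

In Lemma 4.3 take

$$m_0=\lfloor\min\{m/2,(c\varepsilon)^{-2}\}\rfloor,\qquad d=\lfloor\min\{m_0,(c\varepsilon\sqrt{m_0})^{-2/p}\}\rfloor.$$

Then $\delta X^{p/2-1}=\Theta(d^{-p/2}m_0^{-1/2})\ge c_0\varepsilon$ and $R=\Omega(\min\{m^2,B_1\})$.

In Lemma 4.4 put $\varepsilon'=c\varepsilon\log^2(1/\varepsilon)$ and take

$$m_0=\lfloor\min\{m/2,\varepsilon'^{-5/(3p)}\}\rfloor,\qquad r=\lfloor\min\{10^{-7}m_0,(m_0^{2-p}/\varepsilon')^{2/(5-p)}\}\rfloor.$$

Since $1/\varepsilon'\ge m_0^{3p/5}$, we have $r\ge m_0^{4/5}/2$ for large $m_0$. Also

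$$\delta X^{p/2-1}=\Omega\big(m_0^{2-p}r^{-(5-p)/2}/\log^2m_0\big)\ge c_0\varepsilon,$$

and $R=\tilde\Omega(\min\{m^2,B_2\})$. Apply Lemma 4.2 to both pairs. ■

## 5. Conclusions

For fixed $C$ and $n$ and a large family of bounded kernels, VSKL requires $\tilde\Theta(\min\{B,m^2\})$ evaluations per kernel. When $B\le m^2$, `trackVSKL` attains this bound in running time as well. The norm across groups affects the complexity: on large samples the exponent of $1/\varepsilon$ is $2$ for $q\le2$ and rises to $8/3$ as $q\to\infty$. We have not determined the best additive term or the sharp dependence on $C$ and $n$, and we have not tested the algorithm experimentally.

## Appendix A.

We prove Lemma 4.4, writing $m$ for $m_0$. The two distributions differ by a constant added to every entry. We show that small movements of hidden Gaussian variables cancel this constant on all entries read. Changes of variables of this kind are familiar from Mermin–Wagner arguments (Pfister, 1981). Matrix norms are Frobenius norms unless marked otherwise.

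**Construction.** Call vectors $z_1,\dots,z_m$ *$t$-regular* if they sum to zero and every $t\times t$ principal submatrix of their Gram matrix is within $0.01$ of $I$ in operator norm.

Independent $N(0,I/d)$ vectors, with their mean subtracted, are $t$-regular with probability at least $1-m^{-100}$, provided $t\le10^{-6}m$ and $d$ is a large multiple of $t\log m$. Before centering, this is the restricted isometry property (Baraniuk et al., 2008), used with a smaller constant. With the stated probability, centering changes the relevant singular values by at most $2\sqrt{t/m}$.

Put

$$r'=\lceil r^2/m\rceil,\qquad x=\sqrt r/m,\qquad\vartheta=r^{-3/2}/\log m,\qquad\ell=\lceil10\log_{10}m\rceil.$$

Fix a $2r$-regular family $z_a\in\mathbb R^d$ and an $r'$-regular family $z'_a\in\mathbb R^{d'}$, with $d=\Theta(r\log m)$ and $d'=\Theta(r'\log m)$. Draw the following independently:

- a vector $g^0\sim N(0,I/d')$;
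- a $d\times d$ matrix $D$ with independent $N(0,1/d)$ entries;
- *layers* $g^1,\dots,g^\ell$, each $1/100$ times a centered Gaussian family in $\mathbb R^d$ as above;
- a symmetric matrix $\xi$ with density proportional to $e^{-m^4\|\xi\|^2/2}$.

Call layer $i$ *good* if $100g^i$ is $2r$-regular. Define

$$
\begin{aligned}
Y_{ab}={}&\langle z'_a,z'_b\rangle+x\langle g^0,z'_a+z'_b\rangle+4x^2+z_a^\top(6I+D+D^\top)z_b\\
&+\sum_{i=1}^\ell\langle z_a+g^i_a,z_b+g^i_b\rangle+\xi_{ab}+\frac{\mathbf 1[a=b]}m .
\end{aligned}
$$

With probability tending to one, all layers are good, $\|g^0\|\le2$, $\|D\|_{\rm op}\le3$ and $\|\xi\|_{\rm op}\le1/m$. The first three terms equal $\langle z'_a+xg^0,z'_b+xg^0\rangle+x^2(4-\|g^0\|^2)$. On this event, therefore, $Y\succeq0$, its diagonal is $O(\ell)$, and $\mathbf 1^\top Y\mathbf 1/m^2=4x^2\pm2/m^2$.

Let $\mathcal D_h$ be the law of $(Y+h\vartheta\mathbf 1\mathbf 1^\top)/(c\ell)$ for a large constant $c$. Since $8/m^2\le\vartheta\le4x^2$, property 1 holds with the stated $X$ and $\delta$. It remains to prove property 2. All expectations below are under $h=0$.

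**The entries read.** The algorithm sees a symmetric set of at most $r^2/9$ ordered pairs. At the end, let it also read every row in which it has seen more than $m/4$ entries, and call these rows *full*. The resulting symmetric set $S$ has $|S|\le r^2$. Let $\deg(a)$ count its entries in row $a$.

There are at most $r'$ full rows, and every other row has degree at most $m/3$. Call $a$ *heavy* if $\deg(a)>r$ and *light* otherwise. At most $r$ indices are heavy.

Call a symmetric matrix $\rho$ supported on $S$ *admissible* if it vanishes on heavy–heavy pairs, sums to zero on each full row, and has $\|\rho\|\le0.01$.

**Moving one layer.** Given an admissible $\rho$, define a matrix $\omega$ whose heavy rows are zero. For light $a$ and $(a,b)\in S$, put $\omega_{ab}=-\rho_{ab}/2$ if $b$ is light and $\omega_{ab}=-\rho_{ab}$ if $b$ is heavy. Full columns already sum to zero.

In each other column $b$, place the negatives of its entries in distinct light rows $a$ with $(a,b)\notin S$, using no row more than $r$ times overall. A greedy choice succeeds because at most $2r+m/3$ rows are ever unavailable.

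Now $\omega+\omega^\top=-\rho$ on $S$, all column sums vanish, and $\|\omega\|\le\|\rho\|$. In each light row, the support of $\omega$ together with the entries of $S$ occupies at most $2r$ positions.

Move the layer $g$ by $v_a=\sum_b\omega_{ab}z_b$. This preserves centering, fixes the heavy indices, and satisfies $\|v\|^2\le1.01\|\rho\|^2$. The layer's contribution to $Y$ changes by $U+U^\top+\Pi$, where

$$U_{ab}=\langle v_a,z_b+g_b\rangle,\qquad\Pi_{ab}=\langle v_a,v_b\rangle.$$

For a good layer, regularity gives $\|(U-\omega)_S\|\le0.021\|\rho\|$. The new residual $\rho'=\rho+(U+U^\top+\Pi)_S$ therefore satisfies

$$\|\rho'\|\le0.042\|\rho\|+1.01\|\rho\|^2\le\|\rho\|/10. \tag{7}$$

It is admissible, because the layer's contribution has zero row sums both before and after the move.

Starting from $\rho$, we move layers $j+1,\dots,\ell$ in turn, stopping after the first bad layer. Each move depends only on $S$, $\rho$ and earlier layers. A bad layer multiplies the residual norm by $O(1+\|g^i\|)$. So the final residual $\rho^*$ satisfies

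$$m^4\|\rho^*\|^2\le\|\rho\|^2\,(m^4100^{j-\ell}+W), \tag{8}$$

where $W=O(m^4)\sum_i(1+\|g^i\|)^2\mathbf 1[i\text{ is bad}]$. The Cauchy–Schwarz inequality gives $\mathbb EW\le1$.

**A likelihood inequality.** Let $\mathcal F_j$ be generated by the transcript and $D,g^0,\dots,g^j$. Put $\Gamma_j=\mathbb E[m^4\xi_S\mid\mathcal F_j]$. Let $Z_j$ be the supremum of $|u^\top\Gamma_ju|$ over unit vectors $u$ supported on light indices.

For a fixed symmetric $A$, let $L_j(A)$ be the likelihood ratio of the transcript under $Y+A$ against $Y$, given $D,g^0,\dots,g^j$. Then $\mathbb EL_j(A)=1$. We claim that whenever $A_S$ is admissible,

$$\langle\Gamma_j,A\rangle-\log L_j(A)\le\|A_S\|^2V_j, \tag{9}$$

where

$$V_j=\mathbb E\Big[O(d)+1.01\sum_{i=j}^{\ell-1}100^{j-i}Z_i+m^4100^{j-\ell}+W\ \Big|\ \mathcal F_j\Big].$$

To prove this, fix the conditioned data and write $g$ for the remaining layers. The observed entries make $\xi_S$ a function of $g$. The posterior density of $g$ is proportional to $e^{-\Phi_0}$, where

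$$\Phi_A(g)=\tfrac12\,10^4d\,\|g\|^2+\tfrac12m^4\|\xi_S(g)-A_S\|^2,$$

and $L_j(A)=\int e^{-\Phi_A}/\int e^{-\Phi_0}$.

Apply the moves above, starting from $\rho=A_S$. The map $g\mapsto g+v(g)$ translates each layer by a function of earlier layers, so it preserves Lebesgue measure. Changing variables and applying Jensen's inequality gives

$$\log L_j(A)\ge\mathbb E[\Phi_0(g)-\Phi_A(g+v)\mid\mathcal F_j].$$

The expression inside the expectation equals

$$
-\langle\nabla\Phi_0,v\rangle+m^4\Big\langle\xi_S,A+\sum_{i>j}\Pi^i\Big\rangle-\tfrac12\,10^4d\,\|v\|^2-\tfrac12m^4\|\rho^*\|^2 .
$$

The first term has posterior mean zero: integrate its $i$th part over $g^i$, on which $v^i$ does not depend. Next, $\Pi^i$ is $\mathcal F_{i-1}$-measurable, positive semidefinite and supported on light indices. Hence $|\langle\Gamma_{i-1},\Pi^i\rangle|\le Z_{i-1}\|v^i\|^2$. Together with (7) and (8), this proves (9).

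**Bounding $Z_j$.** Let $u$ be a unit vector on light indices. Split it into blocks $u_1,u_2,\dots$ of $r$ coordinates each, in decreasing order of magnitude. Put $e_{st}=\|(u_su_t^\top)_S\|$. For $s\ge2$, the entries of $u_s$ are at most $\|u_{s-1}\|/\sqrt r$ in magnitude.

Clearly $e_{11}\le1$. By Cauchy–Schwarz, $\sum_{t\ge2}e_{1t}\le1$ because light degrees are at most $r$. Similarly $\sum_{s,t\ge2}e_{st}\le\sqrt{|S|}/r\le1$. Consequently

$$\sum_{s,t}(e_{st}+m^{-2})\le5.$$

Let $\mathcal N$ consist of the symmetric parts of the matrices $yy'^\top$, where $y,y'$ are $r$-sparse with entries in $m^{-20}\mathbb Z\cap[-m^3,m^3]$. It contains zero, and Jensen's inequality gives

$$\mathbb E\max_{A\in\mathcal N}\log L_j(A)\le\log|\mathcal N|=O(d).$$

The symmetric part of $\pm u_su_t^\top/(200(e_{st}+m^{-2}))$ is within $m^{-10}$ of some $A\in\mathcal N$ supported on light indices. For this $A$, the matrix $A_S$ is admissible. Apply (9) and sum over $s,t$ to obtain

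$$Z_j\le1000\Big(\max_{A\in\mathcal N}\log L_j(A)+10^{-4}V_j+m^{-10}\|\Gamma_j\|\Big).$$

Since $\mathbb E\|\Gamma_j\|\le m^3$, all these expectations are finite, and

$$\mathbb EZ_j\le O(d)+0.11\sum_{i=j}^{\ell-1}100^{j-i}\,\mathbb EZ_i+m^4100^{j-\ell}.$$

Multiply by $10^{-j}$ and sum over $0\le j<\ell$. The middle term contributes less than half the left side. Hence $\sum_j10^{-j}\mathbb EZ_j=O(d)$, and so

$$\mathbb EV_0=O(d). \tag{10}$$

**Cancelling the constant.** Choose minimum-norm vectors $u',u_1,u_2$ as follows. Require $\langle u',z'_a\rangle=1$ on full rows, and put $f_a=\frac12-\langle u',z'_a\rangle$ for all $a$. Then require $\langle u_1,z_a\rangle=1$ and $\langle u_2,z_a\rangle=f_a$ on heavy indices.

Move $g^0$ by $-\vartheta u'/x$ and $D$ by $-\vartheta u_1u_2^\top$. What remains of the shift $\vartheta\mathbf 1\mathbf 1^\top$ on $S$ is

$$\rho_{ab}=\vartheta\big(f_a+f_b-\langle u_1,z_a\rangle\langle u_2,z_b\rangle-\langle u_2,z_a\rangle\langle u_1,z_b\rangle\big).$$

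This vanishes on heavy–heavy pairs. Since both fixed families are centered, it sums to zero on each full row.

To bound its norm, note the following. For a $t$-regular family and $\|u\|^2=O(t)$, the largest $t$ squared inner products with $u$ sum to $O(t)$, and all the others are $O(1)$. As $\|u'\|^2=O(r')$, this gives

$$\sum_a\deg(a)f_a^2=O(r^2+mr')=O(r^2),\qquad\sum_{a\text{ heavy}}f_a^2=O(r).$$

Thus $\|u_1\|^2,\|u_2\|^2=O(r)$. Put $y_a=\langle u_1,z_a\rangle^2$ and $y'_a=\langle u_2,z_a\rangle^2$. Then $\sum_a\deg(a)(y_a+y'_a)=O(r^2)$. For heavy indices this follows from their prescribed values, and for light indices from the observation above.

Separating the $r$ largest entries of $y$ and of $y'$ now gives $\sum_{(a,b)\in S}y_ay'_b=O(r^2)$. Hence $\|\rho\|=O(\vartheta r)$, and $\rho$ is admissible for large $m$.

Finally, repeat the proof of (9) with $A=\vartheta\mathbf 1\mathbf 1^\top$, conditioning on the transcript alone. First move $g^0$ and $D$ as just described, and then move all the layers. The first two moves depend only on $S$ and affect $Y$ linearly, so they add only their quadratic Gaussian costs.

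Whether an entry is read does not depend on its own noise, so $\mathbb E\langle\xi_S,A\rangle=0$. Taking expectations and using (10), the Kullback–Leibler divergence between the transcripts is at most

$$
O\Big(\frac{d'\vartheta^2r'}{x^2}+d\vartheta^2r^2+\vartheta^2r^2\,\mathbb EV_0\Big)=O(\vartheta^2r^3\log m)=O(1/\log m).
$$

Pinsker's inequality gives property 2. ■
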